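# Circular Coloring of Random Graphs: The Gap Between Odd and Even Numbers of Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In circular $q$-coloring the colors lie on a cycle, and an edge is violated unless its ends receive neighboring colors. For even $q$ the ground state energy is that of the maximum cut problem. We ask how much lower it is for odd $q\ge5$. For Erdős–Rényi graphs with $N$ nodes and average degree $d$, with $q$ fixed and $d\to\infty$ after $N\to\infty$, we prove that the gap is asymptotic to $\frac12(\ln 2)^2(2/d)^{q-4}N$. In the same limit, the rarest color of every ground state has density asymptotic to $(\ln2)(2/d)^{q-3}$. The constants come from a random matching problem, and the proof never evaluates either ground state energy. For random regular graphs of fixed degree $d\ge3$, we prove that the gap per node is positive and decays exponentially in $q$.

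## I. INTRODUCTION

This paper concerns optimization problems on sparse random graphs, a subject shared by combinatorics and the physics of spin glasses. Its starting point is the cavity method study of circular coloring by Schmidt, Guenther and Zdeborová [1].

Let $G=(\mathcal V,\mathcal E)$ be a graph on $N$ nodes. A coloring gives each node $i$ a color $s_i\in\{0,\dots,q-1\}$. The edge $ij$ is *satisfied* if $s_i-s_j\equiv\pm1 \pmod q$, and *violated* otherwise. The ground state energy $E_q(G)$ is the least possible number of violated edges, and a *ground state* is a coloring that attains it.

Using only two colors shows that $E_q\le E_2$. As noted in [1], equality holds for even $q$, because each color can be replaced by its parity. The whole benefit of an odd cycle of colors is therefore measured by the gap
$$\Delta_q(G)=E_2(G)-E_q(G).$$
We ask how large this gap is on a random graph. Throughout, $q\ge5$ is odd. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$, with $d$ and $q$ fixed.

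### A. Context in mathematics

Frieze and Pegden [2], and Gishboliner, Krivelevich and Kronenberg [3], studied when the Erdős–Rényi graph $G(N,d/N)$ has $E_q=0$. An argument in [3] opens the cycle of colors at its least used edge, and gives $\Delta_q\le|\mathcal E|/q$ for every graph. The convergence of the odd energy to the even one as $q$ grows is attributed in [1] to Molloy. The one-step replica symmetry breaking estimates of [1] converge slowly: on $3$-regular graphs they give gaps per node of about $0.030$, $0.020$ and $0.014$ for $q=19$, $29$ and $51$. We know of no earlier determination of the order of the gap.

Known formulas for the energies are too coarse for this purpose. Dembo, Montanari and Sen [4] express $E_2/N$ through the Parisi constant with an error $o(\sqrt d)$, whereas $\Delta_q/N$ turns out to vanish as $d$ grows.

We use instead the *rigidity* of large cuts, which originates in the work of Brightwell, Panagiotou and Steger [5] and of DeMarco and Kahn [6]. Hoshen, Samotij and Zhukovskii [7] proved that, as $d\to\infty$, all cuts within $o(\sqrt d)$ edges of the optimum agree on almost all nodes. The cuts that arise here may miss the optimum by a number of edges proportional to $N$. We reach them by adapting the edge insertion argument of [7] to a perturbed energy and an exponentially reweighted graph. Our lower bounds use the device of coloring nodes by their distance to a set, which appears in [2].

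### B. Summary of the main results

#### 1. The gap at large degree

**Theorem 1.** *Fix an odd $q\ge5$ and $\varepsilon>0$. For every fixed $d\ge d_0(q,\varepsilon)$, w.h.p. the graph $G(N,d/N)$ satisfies*
$$\Delta_q=(1\pm\varepsilon)\,\frac{(\ln2)^2}{2}\Big(\frac2d\Big)^{q-4}N .$$

For instance, five colors save about $(\ln2)^2N/d$ edges over two.

The mechanism is as follows. Give color $0$ to a small set $U$ and take a maximum cut of the rest. The neighbors of $U$ would like color $1$ on one side of the cut and color $q-1$ on the other. Two of them cannot both be served if a path of $q-4$ cut edges joins them and is to remain satisfied. These conflicts form a sparse bipartite graph, whose independence number is given by the Karp–Sipser matching formula [8]. Optimizing over $|U|$ gives the constant. The main work is to show that nothing more is gained by adapting $U$ and the cut to the graph.

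#### 2. Every ground state has a rare color

**Theorem 2.** *Under the assumptions of Theorem 1, w.h.p. the smallest color class of every ground state has size*
$$(1\pm\varepsilon)\,(\ln2)\,(2/d)^{q-3}N .$$

#### 3. Exponential convergence at fixed degree

Write $\operatorname{vol}(S)$ for the sum of the degrees in $S$. A graph has *conductance at least $h$* if at least $h\operatorname{vol}(S)$ edges leave each set $S$ with $\operatorname{vol}(S)\le|\mathcal E|$.

**Theorem 3.** *Let $q\ge5$ be odd. Every graph of conductance at least $h>0$ satisfies*
$$\Delta_q\le|\mathcal E|\,(1+h/4)^{-(q-3)/2}.$$
*For each $d\ge3$ there are $a_d,b_d>0$ such that, for each fixed odd $q\ge5$, w.h.p. the random $d$-regular graph satisfies $e^{-b_dq}\le\Delta_q/N\le d\,e^{-a_dq}$.*

## II. LARGE CUTS UNDER A PERTURBATION

This section develops the general method. Colorings return in Section III.

### A. Notation and standard estimates

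A cut is a spin configuration $\sigma\in\{\pm1\}^{\mathcal V}$. We write $\operatorname{cut}(\sigma)$ for the number of edges it cuts, $\operatorname{mc}(G)=|\mathcal E|-E_2$ for the maximum, and
$$\operatorname{def}(\sigma)=\operatorname{mc}(G)-\operatorname{cut}(\sigma)$$
for its deficit. A path is *cut* if all its edges are. We put
$$p=d/N,\qquad L=\ln d,\qquad \ell=q-4,\qquad \gamma=\tfrac N2(2/d)^{\ell}.$$

In Sections II–IV, $d$ is large and $N$ is large in terms of $d$. Accordingly $o(1)$ refers to the limit $N\to\infty$ followed by $d\to\infty$. Constants in $O(\cdot)$ do not depend on $d$ or $N$, while those in $O_d(\cdot)$ may depend on $d$. We omit the rounding of quantities proportional to $N$.

Let $e(S)$, $e(S,T)$ and $e^*(S)$ count the edges inside $S$, between $S$ and $T$, and meeting $S$. Define
$$\operatorname{disc}(G)=\max_S\Big|e(S)-p\tbinom{|S|}2\Big|.$$
For $z\ge Nd^{-q}$ there are $e^{O(zL)}$ sets of at most $z$ nodes. Chernoff's inequality and a union bound therefore show that $G(N,d/N)$ has the following properties w.h.p.

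* **(R1)** $\operatorname{disc}(G)=O(N\sqrt d)$. This also holds in expectation.
* **(R2)** If $S,T$ are disjoint, $|S|\le z_1$, $|T|\le z_2$ and $z_2\ge\max(z_1,Nd^{-q})$, then $e(S,T)=O(z_2L+z_1z_2d/N)$.
* **(R3)** If $|S|\le z$ and $z\ge Nd^{-q}$, then $e^*(S)\le(1+d^{-1/3})dz$.

### B. Reweighting

Let $\omega=(G,X)$ be a graph with a set $X$ of *marked* nodes. We regard $\omega$ as a set of edges and marks. Under $\mathbb P$ these are independent, with probability $p$ for an edge and $\rho\in[0,1/2]$ for a mark.

A *penalty* is a function $\kappa_\omega(\sigma)$, together with a set $\operatorname{Act}(\omega)\subseteq\mathcal E$ of *active* edges, such that:

* **(P1)** Adding an edge or a mark changes each $\kappa_\omega(\sigma)$ by at most one.
* **(P2)** $0\le\kappa_\omega\le|\operatorname{Act}(\omega)|$, and deleting an inactive edge does not change $\kappa_\omega$.

Define the cost $F_\omega(\sigma)=\operatorname{def}(\sigma)+\kappa_\omega(\sigma)$. Let $W(\omega)$ be its minimum, and let $\sigma^\omega$ be a minimizer chosen by a fixed rule. For a parameter $y\in[d^{-1/2},1]$, define the probability measure
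$$\mathbb Q(\omega)\propto e^{-yW(\omega)}\,\mathbb P(\omega).$$

**Lemma 4.**

*(i) For every fixed set $A$ of edges and marks and every $f\ge0$,*
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{A\subseteq\omega}f(\omega)\big]=e^{\pm2y|A|}\;\mathbb P(A\subseteq\omega)\;\mathbb E_{\mathbb Q}f(\omega\cup A),$$
*where $e^{\pm x}$ denotes a factor in $[e^{-x},e^x]$.*

*(ii) $\mathbb P(W\le\mathbb E_{\mathbb Q}W-t)\le e^{-yt}$ for all $t\ge0$.*

*(iii) $\mathbb E_{\mathbb Q}\operatorname{disc}(G)=O(ydN)$.*

*Proof.* Adding one element changes each cost, and hence $W$, by at most two. So under $\mathbb Q$ the probability that an element is present, conditioned on any of the others, is within a factor $e^{\pm2y}$ of its value under $\mathbb P$. Conditioning on $\omega\setminus A$ and using the chain rule gives (i).

The function $\Lambda(y)=\ln\mathbb E_{\mathbb P}e^{-yW}$ is convex and vanishes at zero. Thus $\Lambda(y)\le y\Lambda'(y)=-y\,\mathbb E_{\mathbb Q}W$, and Markov's inequality gives (ii).

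Exposing the pairs one at a time, we can couple $G$ as a subgraph of $G(N,pe^{2y})$, with $O(ydN)$ missing edges in expectation. Now (R1) gives (iii). ∎

### C. Rigidity

For the rest of this section we also assume

* **(P3)** $\mathbb E_{\mathbb Q}|\operatorname{Act}(\omega)|\le ydN$.

**Lemma 5.** *Fix an integer $J\ge1$. Let $\omega\sim\mathbb Q$ and let $ij$ be an independent uniform pair of nodes. With probability $1-O(Jy)$, every $\sigma$ with $F_\omega(\sigma)\le W+J$ satisfies $\sigma_i\sigma_j=\sigma_i^\omega\sigma_j^\omega$.*

*Proof.* If $\tau$ is a spin configuration with positive part $S$, then $\sum_{ij\in\mathcal E}\tau_i\tau_j=2e(S)+2e(\mathcal V\setminus S)-e(\mathcal V)$. Hence
$$\Big|\sum_{ij\in\mathcal E}\tau_i\tau_j-p\sum_{i<j}\tau_i\tau_j\Big|\le5\operatorname{disc}(G).\tag{1}$$
Let $R$ be the set of pairs that lie inside the blocks of some partition. Give the blocks independent uniform signs and average (1). This yields
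$$\big||R\cap\mathcal E|-p|R|\big|\le5\operatorname{disc}(G).\tag{2}$$

For a pair $e$, put
$$D_\omega(e)=\min_{\sigma\text{ not cutting }e}F_\omega(\sigma)-\min_{\sigma\text{ cutting }e}F_\omega(\sigma).$$
Fix $t\ge0$ and consider the cuts of cost at most $W+t$. The set $R^+=\{e:D_\omega(e)>t\}$ consists of the pairs cut by all of them. The set $R^-=\{e:D_\omega(e)<-t\}$ consists of the pairs cut by none.

Both $R^-$ and $R^-\cup R^+$ define equivalence relations, so (2) applies to them. It then applies to $R^+$, with $10$ in place of $5$. For a uniform pair $e$, parts (iii) and (i) of Lemma 4 give
$$\mathbb Q\big(e\in R^\pm(\omega)\big)=\frac{\mathbb E_{\mathbb Q}|R^\pm\cap\mathcal E|}{p\binom N2}+O(y)=\mathbb Q\big(e\in R^\pm(\omega\cup\{e\})\big)+O(y).$$

By (P3) and Lemma 4(i), with probability $1-O(y)$ the pair $e$ is absent from $\omega$ and inactive in $\omega\cup\{e\}$. In that case $D_{\omega\cup\{e\}}(e)=D_\omega(e)+1$. Consequently
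$$\mathbb Q\big(t-1<D_\omega(e)\le t\big)=O(y),\qquad \mathbb Q\big(-t-1\le D_\omega(e)<-t\big)=O(y).$$
Summing over $t=0,\dots,J$ gives $\mathbb Q(|D_\omega(e)|\le J)=O(Jy)$, which is the claim. ∎

**Lemma 6.** *Fix $v$ and $a$. Choose distinct nodes $i_1,\dots,i_v$ uniformly from a fixed set of at least $(1-y)N$ nodes. Let $A$ be a random set of at most $a$ edges and marks, with $(i_1,\dots,i_v,A)$ independent of $\omega\sim\mathbb Q$. Modulo a global flip, the spins of $\sigma^{\omega\cup A}$ at $i_1,\dots,i_v$ are within total variation distance $O(\sqrt y)$ of independent uniform signs.*

*Proof.* Adding $A$ changes each cost by at most $2a$, so $F_\omega(\sigma^{\omega\cup A})\le W(\omega)+4a$. By Lemma 5, with probability $1-O(y)$ the two minimizers agree on the chosen nodes up to a global flip.

It remains to show that $\sigma=\sigma^\omega$ is nearly balanced. Evaluating the cost at a maximum cut gives $\operatorname{def}(\sigma)\le W\le|\operatorname{Act}|$. Since $\operatorname{mc}(G)\ge|\mathcal E|/2$, we have $\sum_{ij\in\mathcal E}\sigma_i\sigma_j\le2|\operatorname{Act}|$. By (1), (P3) and Lemma 4(iii),
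$$\mathbb E_{\mathbb Q}\Big(\frac1N\sum_i\sigma_i\Big)^2=O(y).$$
The chosen nodes are independent of $\sigma$, so the claim follows. ∎

## III. CIRCULAR COLORING AT ZERO TEMPERATURE

### A. From colorings to cuts

A *bridge* in a marked graph is a path with $\ell$ edges whose two ends are marked. The *bridge penalty* $\kappa_\omega(\sigma)$ is the largest number of node-disjoint bridges cut by $\sigma$. Its active edges are those that lie on bridges. Properties (P1) and (P2) are immediate.

For $U\subseteq\mathcal V$, mark the neighbors of $U$ in $G-U$. Let $W_U$ be the minimum cost of this marked graph under the bridge penalty.

**Lemma 7.** *Consider a ground state of an arbitrary graph, with color classes $V_0,\dots,V_{q-1}$.*

*(i) Put $\sigma_i=(-1)^{s_i}$ and $m=e(V_{q-1},V_0)$. Let $b$ be the number of violated edges cut by $\sigma$. Then*
$$0\le\Delta_q=m-b-\operatorname{def}(\sigma).\tag{3}$$

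*(ii) Every color class $U$ satisfies*
$$\Delta_q\le\tfrac12e^*(U)-W_U.\tag{4}$$

*Proof.* The only satisfied edges not cut by $\sigma$ are the $m$ edges between $V_{q-1}$ and $V_0$. So exactly $\operatorname{cut}(\sigma)-b+m$ edges are satisfied, which gives (i).

For (ii), rotate the colors so that $U=V_0$, and let $\sigma$ be the parity cut of $G-U$. It cuts every satisfied edge of $G-U$.

Consider a cut bridge. Since $\ell$ is odd, its ends have opposite parity. If their edges to $U$ are all satisfied, their colors are $1$ and $q-1$. These differ by $\ell+2$, so an edge of the bridge is violated. Thus each cut bridge forces a violated edge, either on it or from one of its ends to $U$. Node-disjoint bridges force distinct edges.

It follows that at most $\operatorname{cut}_{G-U}(\sigma)+e^*(U)-\kappa(\sigma)$ edges are satisfied. On the other hand, giving random spins to $U$ shows that $\operatorname{mc}(G)\ge\operatorname{mc}(G-U)+e^*(U)/2$. Subtracting gives (4). ∎

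### B. The conflict graph

For the rest of this section take
$$\rho=c\,(2/d)^\ell,\qquad \tfrac13\le c\le L^{10},\qquad y=d^{-1/2},$$
so that $\rho N=2\gamma c$. We use either the bridge penalty or the zero penalty. The first satisfies (P3), because Lemma 4(i) bounds the expected number of bridges by $O(N\rho^2d^\ell)$. For the second, $\mathbb Q=\mathbb P$ and $\sigma^\omega$ is a maximum cut.

Call a bridge *clean* if its intersection with every other bridge is either empty or a single node that is an end of both. The *conflict graph* $\Gamma$ has node set $X$, and one edge for each clean bridge cut by $\sigma^\omega$. It is simple and bipartite. For the bridge penalty, its matching number satisfies
$$W\ge\kappa_\omega(\sigma^\omega)\ge\nu(\Gamma).\tag{5}$$

**Lemma 8.** *Let $T$ be a fixed connected graph on $t$ nodes. Under $\mathbb Q$, the expected number of injective homomorphisms from $T$ to $\Gamma$ is*
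$$\rho N\,c^{\,t-1}\big(1+O(d^{-1/4})\big)$$
*if $T$ is a tree, and $O_d(1)$ otherwise.*

*Proof.* Form $T'$ by replacing each edge of $T$ with a path of length $\ell$, and call the original nodes *branch nodes*. We are counting the embeddings of $T'$ in $G$ whose branch nodes are marked and whose bridges are clean and cut. By Lemma 4(i), a fixed connected graph that contains a cycle has $O_d(1)$ expected copies in $G$. This proves the second statement.

Let $T$ be a tree, so that $T'$ has $v=\ell(t-1)+1$ nodes, and ignore cleanness for the moment. Apply Lemma 4(i) to each injective map of $T'$ into $\mathcal V$, with $A$ the required edges and marks. Then average over the map using Lemma 6. The expected count is
$$N^vp^{v-1}\rho^t\big(2^{-(v-1)}+O(\sqrt y)\big)=\rho Nc^{t-1}\big(1+O(d^{-1/4})\big).$$

Now suppose that a bridge $P$ witnesses that some bridge of the embedded $T'$ is not clean. Up to an expected $O_d(1)$ cases, $T'\cup P$ is a tree. Say that it has $j\le\ell$ additional edges, and that $i$ ends of $P$ are not branch nodes. Relative to the main term, such configurations contribute $O(d^j\rho^i)$.

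If $i=0$, then $P$ is one of the bridges of $T'$. If $i=1$ and $j=\ell$, then $P$ meets $T'$ only in a branch node that is an end of $P$. In neither case is $P$ a witness. The remaining cases contribute $O(\rho d^{\ell-1}+\rho^2d^\ell)=O(L^{20}/d)$. ∎

### C. Matchings in the conflict graph

Let $\mathrm{PGW}(c)$ be the Galton–Watson tree with Poisson offspring of mean $c$. We use the following extension of the Karp–Sipser formula, due to Bordenave, Lelarge and Salez [9, Theorems 1 and 2 and Eq. (2)]. If finite graphs $H_n$ converge locally to $\mathrm{PGW}(c)$, then
$$\frac12-\frac{\nu(H_n)}{|\mathcal V(H_n)|}\longrightarrow\frac{\varphi(c)}{2c},\qquad \varphi(c)=\alpha+\beta+\alpha\beta-c.\tag{6}$$
Here $(\alpha,\beta)$ is the solution of $\alpha=ce^{-\beta}$, $\beta=ce^{-\alpha}$ with the smallest $\alpha$. The function $\varphi$ is continuous.

**Lemma 9.** *We have $\varphi(c)\le(\ln2)^2$, with equality exactly at $c=2\ln2$.*

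*Proof.* If $\alpha=\beta$, then $\varphi=2\alpha+\alpha^2-\alpha e^\alpha$. The derivative of this expression is $(1+\alpha)(2-e^\alpha)$. Its unique maximum is therefore $(\ln2)^2$, at $\alpha=\ln2$, which corresponds to $c=2\ln2$. For this $c$ the solution is unique, because $x\mapsto c\exp(-ce^{-x})$ has derivative at most $c/e<1$.

If $\alpha<\beta$, then $\alpha e^{-\alpha}=\beta e^{-\beta}$ forces $\beta>1$. Hence
$$\varphi=\alpha+\beta(1+\alpha-e^\alpha)\le1+2\alpha-e^\alpha\le2\ln2-1<(\ln2)^2.\qquad∎$$

**Proposition 10.** *Define $\psi$ by $\mathbb E_{\mathbb Q}\big[|X|/2-\nu(\Gamma)\big]=\gamma\psi$.*

*(a) For each fixed $c_1$, we have $\psi=\varphi(c)+o(1)$ uniformly for $\frac13\le c\le c_1$.*

*(b) We have $\psi=O(c^{-1/2})$ uniformly for $1\le c\le L^{10}$.*

*Proof of (a).* By compactness it suffices to consider a sequence along which $d\to\infty$, $c$ converges, and $N$ grows as fast as we wish.

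Let $T$ be a rooted tree of depth at most $r$. Suppose it has $t$ nodes, of which $t'$ have depth less than $r$. For an embedding of $T$ in $\Gamma$, let $Z$ count the further edges of $\Gamma$ that meet these $t'$ nodes. By Lemma 8, for each fixed $j$,
$$\frac1{\rho N}\,\mathbb E_{\mathbb Q}\sum_{\text{embeddings}}\binom Zj=c^{t-1}\frac{(t'c)^j}{j!}+o(1).$$
By the Bonferroni inequalities, the expected number of embeddings with $Z=0$ is $\rho N(c^{t-1}e^{-t'c}+o(1))$. The ball of radius $r$ in $\mathrm{PGW}(c)$ equals $T$ with probability $c^{t-1}e^{-t'c}/|\operatorname{Aut}T|$. Since copies of graphs with cycles are negligible, the expected neighborhood frequencies of $\Gamma$ converge to those of $\mathrm{PGW}(c)$.

Now take disjoint unions of many independent samples of $\Gamma$. By the law of large numbers, we obtain deterministic graphs with the same local limit and with matching ratio $\mathbb E_{\mathbb Q}\nu(\Gamma)/\mathbb E_{\mathbb Q}|X|+o(1)$. Apply (6), recalling that $\mathbb E_{\mathbb Q}|X|=(1+o(1))2\gamma c$.

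*Proof of (b).* Put arbitrary real weights $x_e$ on the edges of $\Gamma$. Let $\lambda_i$ be the total weight at node $i$, and write $x^-=\max(-x,0)$. By König's theorem there is a vertex cover $S$ of size $\nu(\Gamma)$. Each edge has one or two ends in $S$, so
$$\sum_{i\in S}\lambda_i\ge\frac12\sum_{i\in X}\lambda_i-\sum_ex_e^-.$$
Replacing each $\lambda_i$ by $1$ gives
$$\frac{|X|}2-\nu(\Gamma)\le\frac12\sum_i|\lambda_i-1|+\sum_ex_e^-.\tag{7}$$

With degrees and adjacency taken in $\Gamma$, choose
$$\xi_i=\frac{\deg i}c-1,\qquad \eta_i=\xi_i^2+\frac1c\sum_{j\sim i}\xi_j,\qquad x_{ij}=\frac1c\Big(1-\xi_i-\xi_j+\eta_i+\eta_j-\frac2c\Big).$$
Summing at $i$, and using $x^-\le(cx-1)^4/c$, we find
$$\lambda_i-1=\xi_i\eta_i+\frac1c\sum_{j\sim i}\Big(\eta_j-\frac2c\Big),\qquad \sum_ex_e^-=O\Big(\sum_iM_i\Big),$$
where $M_i=(1+\xi_i)(\xi_i^4+\eta_i^4+c^{-4})$.

The sums $\sum_i(\lambda_i-1)^2$ and $\sum_iM_i$ are linear combinations of homomorphism counts of finitely many fixed trees, with coefficients polynomial in $1/c$. Each homomorphism count is a sum of injective counts of connected quotients. In $\mathrm{PGW}(c)$, a rooted tree on $t$ nodes has $c^{t-1}$ expected embeddings at the root $o$. By Lemma 8, the expectations of our two sums, divided by $\rho N$, therefore equal the values of $\mathbb E(\lambda_o-1)^2$ and $\mathbb EM_o$ on $\mathrm{PGW}(c)$, up to an error $c^{O(1)}O(d^{-1/4})=o(c^{-3})$.

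On the tree, $\|\xi_o\|_r=O(c^{-1/2})$ for every fixed $r$. The compound Poisson variable $\sum_{j\sim o}\xi_j$ has bounded cumulants of each order, so $\|\eta_o\|_r=O(1/c)$. Hence $\mathbb EM_o=O(c^{-2})$. Moreover,
$$\lambda_o-1=\xi_o\eta_o+\frac{(1+\xi_o)\xi_o}{c}+\frac1c\sum_{j\sim o}\zeta_j,\qquad \zeta_j=\xi_j^2+\frac1c\sum_{k\text{ child of }j}\xi_k-\frac2c .$$
A node $j$ other than the root has $\mathbb E\xi_j=1/c$ and $\mathbb E\xi_j^2=(c+1)/c^2$. So the $\zeta_j$ are independent, with mean $c^{-2}$ and second moment $O(c^{-2})$. Each of the three terms in $\lambda_o-1$ thus has second moment $O(c^{-3})$.

By Cauchy–Schwarz, the right side of (7) has expectation $O(\rho Nc^{-3/2})=O(\gamma c^{-1/2})$. ∎

## IV. RESULTS FOR ERDŐS–RÉNYI GRAPHS

Let $G=G(N,d/N)$. For a fixed set $U$ of $u$ nodes put
$$c_U=\frac{du}{2\gamma}.$$
The graph $G-U$, with the neighbors of $U$ marked, follows the law $\mathbb P$ of Section II with $N-u$ nodes, edge probability $p$ and $\rho=1-(1-p)^u$. When $c_U\le L^9$, its parameters $c$ and $\gamma$ differ from $c_U$ and the present $\gamma$ by factors $1+O(L^9/d)$. These differences contribute $o(\gamma)$ to all the estimates below.

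### A. Lower bound on the gap

Fix $U$ with $c_U=2\ln2$. Use the zero penalty, so that $\sigma=\sigma^\omega$ is a maximum cut of $G-U$. By König's theorem, $\Gamma$ has an independent set $I$ of size $|X|-\nu(\Gamma)$.

Remove from $I$ the ends of bridges that are not clean. Remove also the ends of paths of length less than $\ell$ between two marked nodes. The expected loss is $o(\gamma)$, by the proof of Lemma 8 in the first case and by the bound $O(N\rho^2d^{\ell-1})$ in the second. Proposition 10(a) gives
$$\mathbb E|I|=\gamma\big(c_U+(\ln2)^2+o(1)\big).$$

Split $I$ into $I_+$ and $I_-$ according to the spins, and measure distances in the graph of cut edges of $G-U$. Any finite distance between a node of $I_+$ and a node of $I_-$ is odd and exceeds $\ell$, so it is at least $q-2$. Give color $0$ to $U$, and elsewhere set
$$s_i=\min\Big\{1+\operatorname{dist}(i,I_-),\ q-\tfrac32+\tfrac12\sigma_i\Big\}.$$
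This color is even exactly when $\sigma_i=+1$, and it changes by at most one along a cut edge. Hence all cut edges are satisfied. The sets $I_-$ and $I_+$ receive colors $1$ and $q-1$, so their edges to $U$ are satisfied too. Therefore
$$\Delta_q\ge|I|-\big(\operatorname{mc}(G)-\operatorname{mc}(G-U)\big).$$

The bracket is at most the number of edges of a maximum cut of $G$ that meet $U$. By symmetry and (R1), its expectation is at most
$$\frac{2u}N\,\mathbb E\operatorname{mc}(G)\le\frac{du}2+O(u\sqrt d)=\gamma\big(c_U+o(1)\big).$$
One edge changes $\Delta_q$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}\Delta_q=O(dN)$. We conclude that w.h.p.
$$\Delta_q\ge\big((\ln2)^2-o(1)\big)\gamma.\tag{8}$$

### B. Cut paths between small sets

To use (4) we must know that some color class is small. This will follow from a second application of Section II.

**Proposition 11.** *Let $k\in\{\ell,\ell+1\}$ and let $d$ be large. W.h.p. the following holds for all disjoint sets $Z_1,Z_2$ of sizes $z_1,z_2\in[Nd^{-q},N/L^2]$, and all integers $K$ with*
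$$L^3\max(z_1,z_2)\le K\le\frac dL\min(z_1,z_2),\qquad K\le\frac{z_1z_2d^k}N.\tag{9}$$
*If a cut $\sigma$ equals a constant $\varsigma$ on $Z_1$ and $(-1)^k\varsigma$ on $Z_2$, then at least $2^{-k}K-\operatorname{def}(\sigma)$ edge-disjoint cut paths of length $k$ join $Z_1$ to $Z_2$.*

*Proof.* Fix $Z_1,Z_2,K$ and put $\theta=KN/(z_1z_2d^k)\in[d^{-k},1]$. Independently of $G$, fix a set of pairs $\mathcal P\subseteq Z_1\times Z_2$ in which each node of $Z_1$ has degree $(1+o(1))\theta z_2$ and each node of $Z_2$ has degree $(1+o(1))\theta z_1$. A random set of density $\theta$ has this property.

Call a path of $G$ *admissible* if it has length $k$, its ends form a pair of $\mathcal P$, and its interior avoids $Z_1\cup Z_2$. It has *type* $\varsigma$ under $\sigma$ if, for every $j$, its $j$-th interior node counted from $Z_1$ has spin $(-1)^j\varsigma$.

For each of the two types, take the largest number of edge-disjoint admissible paths of that type. Let $\kappa(\sigma)$ be the smaller of these two numbers. This is a penalty, whose active edges are those on admissible paths. Take $\rho=0$ and $y=1/L$. By Lemma 4(i) there are $(1+o(1))K$ admissible paths in expectation, so (P3) holds.

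Let $Y_\pm$ count the admissible paths of type $\pm$ under $\sigma^\omega$. We claim that
$$\mathbb E_{\mathbb Q}(Y_++Y_-)=(2^{2-k}+o(1))K,\qquad \mathbb E_{\mathbb Q}(Y_+-Y_-)^2=o(K^2).$$
For $k=1$ every admissible path has both types, and the claim is immediate. For $k\ge2$, the first estimate follows from Lemmas 4(i) and 6.

For the second estimate, expand the square as a sum over pairs of paths. Pairs that share an interior node contribute $O_d(N)$. For the other pairs, the summand is invariant under a global flip and has mean zero under uniform spins, so the same two lemmas apply. This proves the claim, and it follows that
$$\mathbb E_{\mathbb Q}\min(Y_+,Y_-)=(2^{1-k}+o(1))K.$$

Next consider pairs of distinct admissible paths that share an edge. Those whose union contains a cycle number $O_d(1)$ in expectation. The others meet in a single segment of $j\ge1$ edges. Their expected number is $O(K^2/(z_id^j))$ if the segment contains an end in $Z_i$, and $O(K^2/(Nd^j))$ if it contains no end. By (9), the total is $O(K/L)$.

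Discarding one path from each such pair gives $\mathbb E_{\mathbb Q}W\ge(2^{1-k}-o(1))K$. By Lemma 4(ii),
$$\mathbb P(W\le2^{-k}K)\le\exp(-2^{-k-1}K/L).$$
There are $\exp(O((z_1+z_2)L))=\exp(O(K/L^2))$ pairs of sets of the given sizes, and polynomially many choices of $z_1,z_2,K$. Thus w.h.p. $W>2^{-k}K$ for all choices. For a cut $\sigma$ as in the statement, every path of type $\varsigma$ is cut, which completes the proof. ∎

### C. Existence of a rare color

**Proposition 12.** *For large $d$, w.h.p. every ground state has a color class $U$ with $c_U\le L^9$.*

*Proof.* Assume (R1), (R2), (8) and the conclusion of Proposition 11. Rotate the colors so that $m=e(V_{q-1},V_0)$ is the smallest of the $q$ numbers $e(V_j,V_{j+1})$. Reflecting if necessary, assume also that $|V_0|\le|V_{q-1}|$. Use the notation of Lemma 7(i).

We first show that
$$Nd^{-\ell}/L\le m=O(N\sqrt d).\tag{10}$$
The lower bound follows from (3) and (8). For the upper bound put $\mu_{ij}=p|V_i||V_j|$ and $\delta=3\operatorname{disc}(G)$, so that $|e(V_i,V_j)-\mu_{ij}|\le\delta$. The edges between $V_0$ and $V_{q-2}$, and those between $V_1$ and $V_{q-1}$, are cut and violated. By (3) and the inequality of arithmetic and geometric means,
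$$m\ge b\ge\mu_{0,q-2}+\mu_{1,q-1}-2\delta\ge2\sqrt{\mu_{0,1}\,\mu_{q-2,q-1}}-2\delta\ge2m-4\delta .$$
Thus $m\le4\delta$, which proves (10).

Now put
$$K=mL,\qquad z=\frac{mL^4}d,\qquad z'=\min\Big(\frac m{L^2},\frac N{L^5}\Big),\qquad w=\frac{Nd^{-\ell}}{L^3}.$$
By (10), we have $z,w\le z'$. Moreover, any sizes $z_1,z_2\in[z,z']$ satisfy all the size conditions of Proposition 11, except possibly the last inequality of (9).

Take $Z_2\subseteq V_{q-1}$. Take either $Z_1\subseteq V_0$ and $k=\ell+1$, or $Z_1\subseteq V_1$ and $k=\ell$. In both cases the colors of $Z_1$ and $Z_2$ differ by $k+2$. A satisfied cut edge changes the color, viewed as an integer, by one. So every cut path of length $k$ between the two sets contains a violated edge.

If Proposition 11 applied, (3) would give $m\ge b+\operatorname{def}(\sigma)\ge2^{-k}mL$, which is false for large $d$. Therefore, for such sets with $z_1,z_2\in[z,z']$,
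$$z_1z_2d^k/N<mL.\tag{11}$$

We have $|V_{q-1}|\ge w$, since otherwise (R2) gives $m=O(wL)$, contrary to (10). Suppose that $|V_0|\ge z$. Then we may take $k=\ell+1$, $z_1=z$ and $z_2=\max(z,w)$. This contradicts (11), because $zwd^{\ell+1}/N=mL$. Hence $|V_0|<z$.

Each of $V_1$ and $V_{q-1}$ sends at least $m$ edges to $V_0$. If either had fewer than $z'$ nodes, (R2) would give $m=O(z'L+zz'd/N)=O(m/L)$, which is impossible. So (11) applies with $k=\ell$ and $z_1=z_2=z'$.

If $z'=N/L^5$, this gives $m>Nd/L^{11}$, contrary to (10). Thus $z'=m/L^2$, and (11) gives $m<Nd^{-\ell}L^5$. Finally $|V_0|<z<Nd^{-\ell-1}L^9$, so $U=V_0$ has $c_U\le L^9$. ∎

### D. Upper bound on the gap and the rarest color

*Proof of Theorems 1 and 2.* Fix a set $U$ with $0.4\le c_U\le L^9$, and use the bridge penalty on $G-U$. Write $\psi_U$ for the quantity in Proposition 10. By (5),
$$\mathbb E_{\mathbb Q}W_U\ge\gamma\big(c_U-\psi_U-o(1)\big).$$
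Apply Lemma 4(ii) with $t=\gamma d^{-1/4}$. The exceptional probability is at most $\exp(-\gamma d^{-3/4})$, while the number of sets $U$ under consideration is $\exp(O(\gamma L^{10}/d))$. Together with (R3), this shows that w.h.p. all these sets satisfy
$$\tfrac12e^*(U)-W_U\le\gamma\big(\psi_U+o(1)\big).$$
For $c_U<0.4$, the left side is at most $(0.4+o(1))\gamma$, by (R3) and $W_U\ge0$.

By Proposition 10(b), we can fix $c_1$ so that $\psi_U\le0.4$ whenever $c_1\le c_U\le L^9$. Now let $U$ be the smallest color class of any ground state. Proposition 12 gives $c_U\le L^9$. By (4) and Proposition 10(a),
$$\frac{\Delta_q}\gamma\le o(1)+\begin{cases}\varphi(c_U)&\text{if }0.4\le c_U\le c_1,\\ 0.4&\text{otherwise.}\end{cases}$$
Since $0.4<(\ln2)^2$, Lemma 9 and (8) yield $\Delta_q=((\ln2)^2+o(1))\gamma$. This is Theorem 1.

The same comparison forces $c_U\in[0.4,c_1]$ and $\varphi(c_U)\ge(\ln2)^2-o(1)$. The function $\varphi$ is continuous with a unique maximizer, so $c_U=2\ln2+o(1)$. As $|U|=2\gamma c_U/d$, this is Theorem 2. ∎

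## V. RESULTS FOR REGULAR RANDOM GRAPHS

In this section we prove Theorem 3. The degree $d\ge3$ is now arbitrary and fixed.

### A. Upper bound from expansion

Let $G$ have conductance at least $h$. Take a ground state and put $m_j=e(V_j,V_{j+1})$. Rotate the colors so that $m=m_{q-1}$ is the smallest of these numbers. Let $S_j=V_0\cup\dots\cup V_j$ and $r=(q-3)/2$. After a reflection we may assume that $\operatorname{vol}(S_r)\le|\mathcal E|$.

Fix $j<r$. Of the edges leaving $S_j$, the parity cut $\sigma$ cuts at most $m_j+b$. Flipping the spins of $S_j$ shows that the uncut ones outnumber the cut ones by at most $\operatorname{def}(\sigma)$. By (3),
$$h\operatorname{vol}(S_j)\le2(m_j+b)+\operatorname{def}(\sigma)\le2m_j+2m\le4m_j .$$
Hence $\operatorname{vol}(S_{j+1})\ge\operatorname{vol}(S_j)+m_j\ge(1+h/4)\operatorname{vol}(S_j)$. Since $\Delta_q\le m\le\operatorname{vol}(S_0)$, iterating gives the first statement of the theorem.

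By Friedman's theorem [10], w.h.p. all nontrivial adjacency eigenvalues of the random $d$-regular graph have absolute value at most $\mu=2\sqrt{d-1}+0.1<d$. The standard spectral bounds then give
$$h\ge\frac{d-\mu}{2d},\qquad E_2\ge\frac{(d-\mu)N}4.\tag{12}$$
As $r\ge q/5$, the upper bound for random regular graphs follows.

### B. Lower bound from local recoloring

Take a maximum cut $\sigma$. After a global flip, at least $E_2/2$ uncut edges have two positive ends. Discard those that lie on cycles shorter than $q$. The expected number discarded is bounded in $N$, so by (12) w.h.p. at least $E_2/3$ remain.

At most $d^q$ edges lie within distance $q-3$ of a given edge. We can therefore select greedily at least $E_2/(3d^q)$ of the remaining edges, at mutual distances at least $q-2$. Let $U$ contain one end of each. With distances measured along cut edges, set
$$s_i=\min\Big\{\operatorname{dist}(i,U),\ q-\tfrac32+\tfrac12\sigma_i\Big\}.$$
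As in Section IV A, all cut edges are satisfied.

Consider the end of a selected edge that is not in $U$. Its distance to $U$ is infinite, or even and larger than $q-3$. It thus receives color $q-1$, and the selected edge is satisfied as well. So $\Delta_q\ge E_2/(3d^q)$, and (12) completes the proof of Theorem 3. ∎

## VI. CONCLUSION

On Erdős–Rényi graphs of large degree, the advantage of an odd cycle of $q\ge5$ colors over a cut is governed by a matching problem on a Poisson tree of mean degree $2\ln2$. This determines, to leading order, both the gap and the density of the rarest color. The underlying spin glass enters only through the rigidity of its low-energy states. On random regular graphs of any fixed degree $d\ge3$, the gap closes exponentially fast in $q$.

Two questions remain open. The first is whether Theorems 1 and 2 also hold for random regular graphs. Our proof of Lemma 5 inserts a single edge, and so does not apply when the degrees are prescribed. The second is to find the exact exponential rate in Theorem 3, in particular for $d=3$.
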